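# The Worst-Case Load Deviation of Optimal Weighted Completion Time Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $Pm||\sum w_jC_j$, the minimization of total weighted completion time on $m$ identical machines. Hermelin, Koana, and Shabtay showed that an optimal schedule spreads the jobs above any efficiency threshold almost evenly over the machines, and asked whether their bound on the deviation can be improved. We determine the worst-case deviation for processing times at most $p$ and weights at most $w$. It is $\Theta(p\min\{p,w\})$ for every $m\ge2$. We also find the leading constant as $\min\{p,w\}\to\infty$; for $w\ge p$ it is an infinite staircase in $w/p$.

We then prove two limits on algorithms for fixed $m$. If weights up to $p^2$ are allowed, a dynamic program that scans the jobs in Smith's order, and prunes without looking ahead, must keep $\Omega(p^{2m-2})$ load vectors. This is tight. Assuming SETH, no algorithm runs in $2^{o(n)}p_{\max}^{m-1-\varepsilon}$ time, even when $w_j=p_j+1$ for all jobs.

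## 1 Introduction

A workshop that pays for every hour an order stays unfinished should process its most urgent orders first, and share them evenly among its machines. Since orders cannot be split, some imbalance is unavoidable. An optimal plan may even create a large imbalance early on, in order to remove a small one at the end. This paper asks how large that imbalance can be.

In the $Pm||\sum w_jC_j$ problem, a set $J$ of $n$ jobs is processed without preemption on $m$ identical machines. Job $j$ has a positive integer *processing time* $p_j$ and a positive integer *weight* $w_j$. We wish to minimize $\sum_jw_jC_j$, where $C_j$ is the time at which $j$ completes. By Smith's rule [12], each machine in an optimal schedule processes its jobs in non-increasing order of their *efficiencies* $e_j=w_j/p_j$. Schedules of this form, without idle time, are called *WSPT schedules*. Lawler and Moore [11] scan the jobs in this order while recording the machine loads. Their algorithm takes $O(P^{m-1}n)$ time, where $P=\sum_jp_j$.

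The recent speedups of this algorithm rest on the fact that only nearly balanced loads need to be recorded. Let $e_{(1)}>\dots>e_{(k)}$ be the distinct efficiencies, and put $e_{(k+1)}=0$. Let $L_{i,\ell}$ be the total processing time of the jobs of efficiency at least $e_{(i)}$ on machine $\ell$. The corresponding *deviation* is
$$\Delta_{i,\ell}=\frac1m\sum_{\ell'=1}^mL_{i,\ell'}-L_{i,\ell}.$$

Hermelin, Koana, and Shabtay [9] proved that $|\Delta_{i,\ell}|\le\sqrt{m\,w_{\max}}\cdot p_{\max}^2$ in every optimal schedule. From this they derived an $\widetilde O(P^{m-1}+w_{\max}^{m+1}p_{\max}^{4m+1})$ time algorithm, and they asked whether the deviation bound can be improved. Bringmann, Hermelin, Koana, and Shabtay [4] then showed that some optimal schedule has all deviations at most $4p_{\max}^2$, and obtained $O(\min\{p_{\max},w_{\max}\}^{2m-2}n)$ time. To our knowledge, the true size of the deviation has remained unknown.

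### 1.1 Our results

Let $D_m(p,w)$ be the largest value of $|\Delta_{i,\ell}|$ over all optimal schedules of all $m$-machine instances with $p_{\max}\le p$ and $w_{\max}\le w$. Define
$$\Phi(p,w)=\max_{q,r\in\{1,2,\dots\}}\ \frac{r}{qr+1}\cdot\min\Big\{p,\ \frac{qw}{r}\Big\}^2 .$$

**Theorem 1.** *For all $m\ge2$ and $p,w\ge1$ we have $D_m(p,w)=\Theta(p\min\{p,w\})$, with absolute constants. Moreover,*
$$D_m(p,w)=(1+o(1))\cdot\frac{m-1}{m}\cdot\Phi(p,w)$$
*as $\min\{p,w\}\to\infty$, uniformly in $m$ and in $w/p$. The lower bounds hold for every optimal schedule of an instance with at most two distinct pairs $(p_j,w_j)$.*

For $w\ge p$ the formula is easy to read. With $\rho=w/p$ and $r=\lfloor\rho\rfloor$, it becomes
$$\frac{\Phi(p,w)}{p^2}=\max\Big\{\frac r{r+1},\ \frac{\rho^2}{(r+1)(r+2)}\Big\}.\tag{1}$$
So the constant is $1/2$ for $\rho\in[1,\sqrt3]$, it is $2/3$ for $\rho\in[2,\sqrt8]$, it is $3/4$ for $\rho\in[3,\sqrt{15}]$, and so on. Parabolic arcs join the steps. In particular, raising the weight bound from $p$ to infinity only doubles the worst deviation, asymptotically.

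A large deviation does not by itself force a large table, since a dynamic program might keep only a thin set of load vectors, chosen according to the jobs seen so far. Our second result rules this out. A *continuation* of a job set $J^0$ is an instance obtained by adding jobs that are less efficient than every job of $J^0$. A set $\mathcal L$ of load vectors is *$(p,w)$-safe for $J^0$* if every continuation with $p_{\max}\le p$ and $w_{\max}\le w$ has an optimal schedule in which the loads of $J^0$ form a vector of $\mathcal L$. A correct dynamic program that prunes without looking ahead must hold a safe set after reading $J^0$.

**Theorem 2.** *Fix $m\ge2$. For every sufficiently large $p$ there is a job set $J^0$ for which every $(p,p^2)$-safe set contains $\Omega(p^{2m-2})$ vectors.*

The vectors with deviations $O(p^2)$ always form a safe set. Thus Theorem 2 is tight, and the tables of [4] have optimal size for this kind of pruning.

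Our last result concerns arbitrary algorithms. It assumes the Strong Exponential Time Hypothesis (SETH).

**Theorem 3.** *Fix $m\ge2$ and $\varepsilon>0$. Assuming SETH, $Pm||\sum w_jC_j$ cannot be solved in $2^{o(n)}p_{\max}^{m-1-\varepsilon}$ time, even if $w_j=p_j+1$ for every job $j$.*

Hence, under SETH, the running time of [9] cannot be improved to $\widetilde O(P^{m-1-\varepsilon}+w_{\max}^ap_{\max}^b)$ with $a+b<m-1$.

### 1.2 Related work

The problem is NP-hard for two machines [5]. The $4p_{\max}^2$ bound of [4] is obtained by exchanging two job sets of equal total processing time, following Klein, Polak, and Rohwedder [10]. It holds after every job, and it extends to other objectives. Our Lemma 7 is a sharpened form of this exchange. To reach the leading constant we also need exchanges of unequal sets, together with the arithmetic of the efficiencies.

Theorem 2 is a width lower bound in the spirit of the model of Alekhnovich et al. [2].

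Bringmann, Dürr, and Węgrzycki [3] ruled out $2^{o(n)}P^{m-1-\varepsilon}$ time under SETH. The weights in their reduction are quadratic in the processing times. In terms of $U=\max\{p_{\max},w_{\max}\}$, that reduction therefore gives the exponent $(m-1)/2$, while Theorem 3 gives $m-1$. Our reduction borrows two ideas from [3]: viewing Subset Sum as a vector problem, and splitting groups of jobs evenly over the machines. Our groups supply exactly one job to each machine, as in Even-Odd Partition [7].

## 2 Preliminaries

The *type* of job $j$ is the pair $(p_j,w_j)$. For a job set $X$, let $P(X)=\sum_{j\in X}p_j$. Write $L_i=(L_{i,1},\dots,L_{i,m})$. For $u,v\in\mathbb R^m$ with mean entries $\bar u$ and $\bar v$, put
$$\langle u,v\rangle=\sum_\ell(u_\ell-\bar u)(v_\ell-\bar v),\qquad \|v\|^2=\langle v,v\rangle .$$
Adding a constant vector changes neither quantity. A non-constant integer vector has $\|v\|\ge1/\sqrt2$.

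**Lemma 1** ([8], [9, Lemma 4]). *For WSPT schedules $\sigma$, the difference between $2\sum_jw_jC_j$ and*
$$g(\sigma)=\sum_{i=1}^k(e_{(i)}-e_{(i+1)})\,\|L_i\|^2$$
*depends only on the instance.*

The next lemma is due to Hall and Chudak (see [8] and [4, Lemma 6]). It follows by reversing the order of the jobs on each machine.

**Lemma 2.** *An optimal assignment of jobs to machines remains optimal when $p_j$ and $w_j$ are interchanged for all $j$.*

We also use a folklore pigeonhole argument.

**Lemma 3.** *A sequence of $\nu$ integers in $[1,\mu]$ and a sequence of $\mu$ integers in $[1,\nu]$ have non-empty subsequences with equal sums.*

*Proof.* By symmetry, assume that the first sequence has the smaller total. Match each of its $\nu+1$ prefix sums with the least prefix sum of the second sequence that is at least as large. The differences lie in $\{0,\dots,\nu-1\}$, so two of them coincide. Subtracting gives the subsequences. ∎

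**Lemma 4.** *The maximum defining $\Phi$ is attained at a coprime pair $(q,r)$. The ratio $\Phi(p,w)/(p\min\{p,w\})$ lies in $[1/4,1]$, and tends to $1$ as $w/p$ tends to $0$ or $\infty$. Equation (1) holds for $w\ge p$.*

*Proof.* The term for $(q,r)$ is less than both $p^2/q$ and $pw/r$. So the maximum is attained, and it is at most $p\min\{p,w\}$. Dividing $q$ and $r$ by a common factor increases the term.

If $w<p$, then $r=1$ and $q=\lfloor p/w\rfloor$ give $q^2w^2/(q+1)\ge(\frac q{q+1})^2pw$. If $w\ge p$, then $q=1$ and $r=\lfloor w/p\rfloor$ give $\frac r{r+1}p^2\ge p^2/2$. This proves the claims on the ratio.

For $w\ge p$ it also shows that the maximum has $q=1$. These terms increase with $r$ while $r\le w/p$, and equal $w^2/(r(r+1))$ afterwards. This gives (1). ∎

## 3 Instances with large deviation

We begin with the lower bound of Theorem 1. The instance has two job types whose efficiencies are as close as their processing times permit. Some machine must receive more jobs than average, and it compensates by taking many jobs of the slightly shorter type.

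**Lemma 5.** *Let $m\ge2$ and $\min\{p,w\}\ge32$. There is an instance with two job types, $p_{\max}\le p$ and $w_{\max}\le w$, in which every optimal schedule satisfies*
$$\max_\ell|\Delta_{1,\ell}|\ \ge\ \frac{m-1}m\Big(1-\frac{32}{\min\{p,w\}}\Big)\Phi(p,w).$$

*Proof.* Let the coprime pair $(q,r)$ attain $\Phi$, and put $T=\min\{p/q,w/r\}$. Then $\Phi=\frac{q^2r}{qr+1}T^2\le pT$, so $T\ge\min\{p,w\}/4$ by Lemma 4. Let $t=\lfloor T\rfloor-2$. Choose integers $0\le q'<q$ and $1\le r'\le r$ with $qr'-rq'=1$. The two types are
$$(p_a,w_a)=(tq+q',\ tr+r'),\qquad (p_b,w_b)=(p_a+q,\ w_a+r).$$
They respect the bounds $p$ and $w$. Furthermore, $e_a-e_b=1/(p_ap_b)$ and $e_b>r/q$. With $N=t+2$, the instance has $mN$ jobs of type $a$ and $mN+1$ jobs of type $b$.

Let $x_\ell$ count the jobs of type $a$ on machine $\ell$, and let $z_\ell$ count all its jobs. Then $L_1=p_ax$ and $L_2=p_bz-qx$. Put $\alpha=p_a/p_b<1$, $\beta=e_bq^2>qr$, and $\tau=p_b/q\in[t+1,N)$. Completing the square gives
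$$g=\alpha\|x\|^2+\beta\|\tau z-x\|^2=(\alpha+\beta)\|x-\xi z\|^2+\frac{\alpha\beta\tau^2}{\alpha+\beta}\|z\|^2,\qquad \xi=\frac{\beta\tau}{\alpha+\beta}.$$
Note that $\frac{qr}{qr+1}(t+1)\le\xi<N$.

Take an optimal schedule, and let machine 1 have the most jobs. Then $z_1\ge2N+1=\bar z+\frac{m-1}m$. If some machine has no job of type $a$, or machine 1 has no job of type $b$, then some $|\Delta_{1,\ell}|$ is at least $Np_a$.

Otherwise, for every $\ell\ne1$, we can swap a job of type $b$ on machine 1 with a job of type $a$ on machine $\ell$. This leaves $z$ unchanged and cannot decrease $g$. Hence $x_1-x_\ell\ge\xi(z_1-z_\ell)-1$. Summing over $\ell\ne1$ and dividing by $m$ gives $x_1-\bar x\ge\frac{m-1}m(\xi-1)$.

In both cases some $|\Delta_{1,\ell}|$ is at least $\frac{m-1}mp_a(\xi-1)$. Finally,
$$p_a(\xi-1)\ge qt\cdot\frac{qr}{qr+1}(t-1)\ge\Big(1-\frac4T\Big)^2\Phi\ge\Big(1-\frac{32}{\min\{p,w\}}\Big)\Phi.\qquad∎$$

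For example, when $w=p$ the two types are $(p-2,p-1)$ and $(p-1,p)$.

## 4 Structure of optimal schedules

We now prove the matching upper bound. Until Section 4.4, we consider an optimal schedule on two machines, with $p_{\max}\le p$ and $w_{\max}\le w$. We write $\delta_i=L_{i,1}-L_{i,2}$.

### 4.1 Switching a set of jobs

Let $s_j=1$ if job $j$ is on machine 1, and $s_j=-1$ otherwise. For $X\subseteq J$ and $e>0$, define
$$S_X(e)=\sum_{j\in X,\ e_j\ge e}s_jp_j,\qquad S=S_J,\qquad \pi(e)=\int_0^eS .$$
Then $S=\delta_i$ on $(e_{(i+1)},e_{(i)}]$, and $2g=\int_0^\infty S^2$. Moving every job of $X$ to the other machine replaces $S$ by $S-2S_X$. Optimality therefore gives
$$\int_0^\infty S_X(S-S_X)\le0\qquad\text{for all }X\subseteq J.\tag{2}$$

We will use three simple facts:
$$s_j\pi(e_j)\le w_j\ \text{ for all } j,\qquad |\delta_k|\le p,\qquad \int_0^\infty S^2\le2pw.\tag{3}$$
The first is (2) for $X=\{j\}$. If the second failed, the last job of the busier machine could finish earlier on the other one. For the third, compare with the greedy schedule, as in [9]: assign each job, in WSPT order, to the less loaded machine. Its load difference never exceeds the longest job assigned so far, so it has $|S(e)|\le\min\{p,w/e\}$.

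Fix $i$ with $\delta=\delta_i>0$, and form two lists.

- The first holds the jobs of machine 1 with efficiency at least $e_{(i)}$, in non-decreasing order of efficiency. Its total processing time is at least $\delta$.
- The second holds the jobs of machine 2 with efficiency below $e_{(i)}$, in non-increasing order of efficiency. By (3), its total is at least $\delta-p$.

A *window* is a pair $(A,B)$ of non-empty initial segments of these lists with $P(A),P(B)<\delta$. Its *span* is $I=(e^-,e^+]$, where $e^-$ is the least efficiency in $B$ and $e^+$ is the greatest in $A$. Because $A$ and $B$ are initial segments, every $e\in I$ satisfies
$$S(e)\ge\delta-P(\{j\in A:e_j<e\})-P(\{j\in B:e_j\ge e\}),\tag{4}$$
and at most one of these two sets is non-empty. The *residual* of a set $X\subseteq A\cup B$ is $\eta=P(X\cap A)-P(X\cap B)$.

**Lemma 6.** *Let $X\subseteq A\cup B$ have residual $\eta$. Then $S_X(S-S_X)\ge-|\eta|S-\eta^2$ on $I$, and*
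$$\int_IS_X(S-S_X)+\eta\,\pi(e^-)\le e^-\eta^2 .$$

*Proof.* We have $S_X=\eta$ on $(0,e^-]$ and $S_X=0$ above $e^+$. So the second claim is (2).

For the first claim, let $e\in I$. If $e$ exceeds all efficiencies in $B$, then (4) gives $0\le S_X(e)\le S(e)$, and we are done. Otherwise $S_X(e)=\eta+R$, where $R=P(\{j\in X\cap B:e_j<e\})$, and (4) gives $0\le R\le S(e)$. The claim follows from
$$S_X(S-S_X)=R(S-R)+\eta(S-2R)-\eta^2.\qquad∎$$

### 4.2 The order of magnitude

**Lemma 7.** *If $p'$ is the largest processing time among the jobs of efficiency at least $e_{(i)}$, then $|\delta_i|\le pp'$.*

*Proof.* By symmetry, suppose that $\delta=\delta_i>pp'$. The first list then has at least $p$ jobs. The second has total more than $p(p'-1)$, so it has at least $p'$ jobs. The first $p$ and $p'$ jobs of the two lists form a window $(A,B)$.

By Lemma 3, some non-empty $X\subseteq A\cup B$ has residual $0$. By Lemma 6, the function $S_X(S-S_X)$ is non-negative on $I$ and has non-positive integral there. But on $(e_{(i+1)},e_{(i)}]$ it equals $P(X\cap A)(\delta-P(X\cap A))>0$, a contradiction. ∎

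**Lemma 8.** *For every $i$ we have $|\delta_i|\le p\min\{p,w+1\}$.*

*Proof.* The bound $p^2$ follows from Lemma 7. For the other bound, let $i$ be the first index maximizing $|\delta_i|$, and assume $\delta_i>0$. Then machine 1 has a job $j$ of efficiency $e=e_{(i)}$.

Let $W=\sum_{j':\,e_{j'}<e}s_{j'}w_{j'}$. All weights in this sum are less than $ep$. By Lemma 2, we may apply Lemma 7 with weights and processing times interchanged, and get $|W|\le wep$. By (3),
$$e\delta_i+W=\pi(e)\le w_j\le ep .$$
Hence $\delta_i\le p+pw$. ∎

### 4.3 The leading constant

**Lemma 9.** *We have $\max_i|\delta_i|\le(1+o(1))\Phi(p,w)$ as $\min\{p,w\}\to\infty$.*

The proof shows that a large deviation is caused by a few job types, whose efficiencies all lie near one simple fraction $r/q$. A small exchange then bounds $|\pi|$ from below, and a large exchange bounds it from above.

*Proof.* Suppose the lemma fails. Then there are $\varepsilon_0>0$ and a sequence of optimal schedules with $\min\{p,w\}\to\infty$ and
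$$\delta:=\max_i|\delta_i|\ge(1+\varepsilon_0)\Phi(p,w).$$
We may assume that the maximum is attained by a positive $\delta_i$. By Lemmas 4 and 8, along this sequence $w=\Theta(p)$ and $\delta=\Theta(p^2)$. Fix $\varepsilon>0$ with $(1-3\varepsilon)(1+\varepsilon_0)>1$. All asymptotic notation refers to this sequence, and its constants may depend on $\varepsilon$.

*Step 1: few job types.* Let $A_0$ and $B_0$ be the longest initial segments of the two lists with total at most $(1-\varepsilon)\delta$. They form a window, and each has total more than $(1-\varepsilon)\delta-p$. By (4), $S\ge\varepsilon\delta$ on the span $I=(e^-,e^+]$. So (3) gives $|I|=O(p^{-2})$.

Distinct efficiencies with reduced denominators $d_1$ and $d_2$ differ by at least $1/(d_1d_2)\ge p^{-2}$. Hence $A_0\cup B_0$ contains $O(1)$ efficiencies. There are at least two, so each has reduced denominator $\Omega(p)$. It follows that the window contains $K=O(1)$ job types, each with processing time $\Theta(p)$ and efficiency $O(1)$.

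Delete from the window every type whose jobs in it have total processing time below $\varepsilon\delta/K$. Call the remaining sets $A$ and $B$. Every remaining type has $\Omega(p)$ copies, and $P(A),P(B)\ge(1-3\varepsilon)\delta$.

Let $a$ be a least efficient type in $A$, and let $b$ be a most efficient type in $B$. Put $\lambda=e_a-e_b=\Theta(p^{-2})$. For $e\in(e_b,e_a]$ the sets in (4) contain only deleted jobs, so $S(e)\ge(1-\varepsilon)\delta$.

Write $\pi=\pi(e^-)$. Let $X\subseteq A\cup B$ have residual $\eta$, and put $P_X=P(X\cap A)$. On $(e_b,e_a]$ we have $S_X=P_X$. On the rest of $I$, the integrand in Lemma 6 is at least $-2|\eta|\delta$. Since $\delta|I|=O(1)$, that lemma gives
$$\lambda P_X\big((1-\varepsilon)\delta-P_X\big)+\eta\pi\le e^-\eta^2+O(|\eta|).\tag{5}$$
The first term is non-negative. Consequently,
$$|\pi|\le e^-|\eta|+O(1)\qquad\text{whenever }\eta\pi>0.\tag{6}$$
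Taking for $X$ a single job of type $a$ or $b$ yields $|\pi|\le e^-p+O(1)=O(p)$.

*Step 2: a small exchange.* Let $Q=\lfloor cp\rfloor$ for a small constant $c>0$. By Dirichlet's approximation theorem, there are integers $1\le x\le Q$ and $y$ with $|xp_a-yp_b|\le p_b/Q=O(1)$. Here $1\le y=O(x)$. For small enough $c$, the set $A$ contains $x$ copies of $a$, the set $B$ contains $y$ copies of $b$, and $xp_a\le\varepsilon\delta$. For these jobs, with $\eta=xp_a-yp_b$, inequality (5) gives
$$(1-2\varepsilon)\lambda xp_a\delta\le-\eta\pi+O(1).\tag{7}$$
The left side is $\Theta(xp)$ and the right side is $O(p)$. So $x=O(1)$ and $\eta\pi<0$.

The integer $\omega=xw_a-yw_b=e_b\eta+\lambda xp_a$ is $O(1)$. Write $\omega/\eta=r/q$ in lowest terms with $q\ge1$, so that $q,|r|=O(1)$. Then $e_b-r/q=-\lambda xp_a/\eta$. This number has absolute value $\Theta(1/p)$, and it has the same sign $\chi\in\{1,-1\}$ as $\pi$. Define $\theta=1/(q|e_b-r/q|)=\Theta(p)$. Dividing (7) by $|\eta|$ gives
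$$|\pi|\ge(1-2\varepsilon)\frac{\delta}{q\theta}-O(1)=\Omega(p).\tag{8}$$
Since $|\pi|\le e^-p+O(1)$, we get $e^-=\Omega(1)$. Hence $r\ge1$ and $e^-=(1+o(1))r/q$.

*Step 3: a large exchange.* As $|I|=O(p^{-2})$, every type $j$ in $A\cup B$ satisfies $\chi(e_j-r/q)=\Theta(1/p)$. Thus
$$h_j=\chi(qw_j-rp_j)$$
is a positive integer of size $O(1)$. Put $\theta_j=p_j/h_j=1/(q|e_j-r/q|)$, so that $\theta_b=\theta$. For any two of these types,
$$\chi(\theta_{j'}-\theta_j)=q\,\theta_j\theta_{j'}(e_j-e_{j'}).\tag{9}$$
In particular, $\theta_j=\theta+O(1)$ for all $j$.

A *bundle* consists of $h_{j'}$ copies of a type $j$ in $A$ and $h_j$ copies of a type $j'$ in $B$. Each of its two parts has total processing time $(1+o(1))h_jh_{j'}\theta$. Its residual is $h_jh_{j'}(\theta_j-\theta_{j'})=O(1)$. By (9) and $e_j-e_{j'}\ge\lambda$, adding a bundle to a set decreases $\chi\eta$ by at least $(1-o(1))q\theta\lambda$ times the processing time of either part.

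Let $d=\gcd(h_a,h_b)$. Choose non-negative integers $x_0,y_0=O(1)$ with $x_0h_a-y_0h_b=\chi d$. Start with a set $X$ of $x_0$ copies of $a$ and $y_0$ copies of $b$. It has $\chi\eta=d\theta+O(1)>0$. Add bundles of unused jobs to $X$, one at a time, for as long as possible.

Whenever $\chi\eta>0$, inequalities (6) and (8) force $\chi\eta=\Omega(p)$. Each bundle changes $\eta$ by only $O(1)$, so $\chi\eta$ stays positive throughout. At the end, one of $A$ and $B$ has only $O(1)$ unused jobs. The bundles therefore cover processing time at least $(1-3\varepsilon)\delta-O(p)$ of that set. Applying (6) to the final set gives
$$|\pi|\le\frac rq\Big(d\theta-(1-3\varepsilon)q\theta\lambda\delta\Big)+o(p).$$
Combining this with (8) and multiplying by $q\theta$, we obtain
$$(1-3\varepsilon)\,\delta\,(1+qr\theta^2\lambda)\le rd\theta^2+o(p^2).\tag{10}$$

*Step 4: integrality.* Let $\Gamma=w_ap_b-w_bp_a=\lambda p_ap_b>0$. Direct expansion shows that
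$$h_ap_b-h_bp_a=\chi q\Gamma,\qquad h_aw_b-h_bw_a=\chi r\Gamma .$$
As $q$ and $r$ are coprime, $d$ divides $\Gamma$. Put $\beta=d/(h_ah_b)\le1$. Since $\theta^2=(1+o(1))p_ap_b/(h_ah_b)$, we have $\theta^2\lambda\ge(1-o(1))\beta$ and $d\theta^2=(1+o(1))\beta p_ap_b$. So (10) gives
$$(1-3\varepsilon)\delta\le\frac{r\beta}{1+qr\beta}\,p_ap_b+o(p^2)\le\frac r{qr+1}\,p_ap_b+o(p^2).$$
Both $p_a$ and $p_b$ are at most $p$, and at most $w/e^-=(1+o(1))qw/r$. Hence $(1-3\varepsilon)\delta\le(1+o(1))\Phi(p,w)$, which contradicts the choice of $\varepsilon$. ∎

### 4.4 Proof of Theorem 1

In an optimal schedule on $m$ machines, any two machines carry an optimal two-machine schedule of their own jobs. Moreover,
$$\Delta_{i,\ell}=\frac1m\sum_{\ell'\ne\ell}(L_{i,\ell'}-L_{i,\ell}).$$
Thus Lemmas 8 and 9, multiplied by $\frac{m-1}m$, give both upper bounds. Lemmas 4 and 5 give the asymptotic lower bound, and also the bound $\Omega(p\min\{p,w\})$ when $\min\{p,w\}\ge64$. In the remaining cases, a single job of length $p$ has deviation $\frac{m-1}mp$. ∎

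## 5 The size of dynamic programming tables

To prove Theorem 2, we construct one job set $J^0$ and $\Omega(p^{2m-2})$ continuations. Each continuation prescribes both the number of jobs of $J^0$ on every machine and how many of them are short. Hidden constants in this section depend only on $m$.

### 5.1 The construction

Let $t$ be the largest even integer with $t+m\le p$. Let $M=\lfloor ct\rfloor$, where $c>0$ is sufficiently small in terms of $m$. The set $J^0$ has $mt$ *short* jobs of type $(t-1,\ t(t-1)+2)$ and $mt$ jobs of type $(t,\ t^2+1)$. Their efficiencies are $t+\frac2{t-1}$ and $t+\frac1t$.

Choose integer vectors $\phi,\psi\in[-M,M]^m$, each with sum zero. There are $\Omega(p^{2m-2})$ choices. Define
$$v^*_\ell=3mM\ell^2+\phi_\ell,\qquad y^*_\ell=t+3mM(m+1-2\ell)+\psi_\ell,\qquad z^*_\ell=2t+\bar v^*-v^*_\ell .$$
These are integers with $v^*_\ell>0$, $|y^*_\ell-t|<t/2$, and $y^*_\ell\le z^*_\ell$. The entries of $y^*$ sum to $mt$, and those of $z^*$ sum to $2mt$. For $\ell\ne i$ we have
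$$(v^*_\ell+iy^*_\ell)-(v^*_i+iy^*_i)\ge3mM(\ell-i)^2-2M-2mM\ge0.\tag{11}$$

The continuation adds two classes of jobs.

- The third class has efficiency $t$. For each $i\in\{1,\dots,m\}$, it contains $v^*_i$ jobs of processing time $t+i$.
- The fourth class has efficiency $t/2$. It contains $m$ jobs, with processing times $f_\ell=t/2+4(y^*_\ell-t)-2\ell v^*_\ell\in[t/4,t]$.

All weights are integers of size at most $p^2$. All continuations have the same $n$, $p_{\max}$, and $w_{\max}$.

### 5.2 Proof of Theorem 2

**Lemma 10.** *In every optimal schedule of this continuation, the load vector of $J^0$ is a permutation of $tz^*-y^*$.*

*Proof.* Consider any WSPT schedule. Let $y_\ell$ count the short jobs on machine $\ell$, and let $z_\ell$ count all jobs of $J^0$ there. Let $x_{i,\ell}$ count the third-class jobs of length $t+i$ on machine $\ell$. Put $v_\ell=\sum_ix_{i,\ell}$ and $u_\ell=\sum_ii\,x_{i,\ell}$, so that $\|u\|,\|v\|=O(M)$. Let $f'$ be the load vector of the fourth class. Then
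$$L_1=(t-1)y,\qquad L_2=tz-y,\qquad L_3=t(z+v)+u-y,\qquad L_4=L_3+f',$$
and so
$$g/t=(1-t^{-2})\|y\|^2+\|z-y/t\|^2+\|L_3+f'/2\|^2+\tfrac14\|f'\|^2.\tag{12}$$

Let $\sigma^*$ be the schedule with $y=y^*$, $z=z^*$, and $f'=f$, which places all third-class jobs of length $t+i$ on machine $i$. It has $v=v^*$ and $u_\ell=u^*_\ell:=\ell v^*_\ell$. The vector $z^*+v^*$ is constant, and $u^*-y^*+f/2$ differs from $y^*$ by a constant vector. Hence $g(\sigma^*)/t=O(M^2)$.

Now let $\sigma$ be optimal. Each term of (12) is then $O(M^2)$. For small $c$, the bound $\|f'\|=O(M)$ forces one fourth-class job onto every machine. We relabel the machines so that $f'=f$. Next, $\|L_3\|$ and $\|y\|$ are $O(M)$, so $t\|z+v\|=O(M)$. For small $c$, this forces the integer vector $z+v$ to be constant. Thus, for both $\sigma$ and $\sigma^*$, equation (12) reads
$$g/t=\|y\|^2+\|v\|^2+\tfrac2t\langle y,v\rangle+\|u-y+f/2\|^2+\tfrac14\|f\|^2 .$$

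Put $\dot y=y-y^*$, $\dot v=v-v^*$, and $\dot u=u-u^*$. Each of these vectors has sum zero. Subtracting the value for $\sigma^*$ from the value for $\sigma$ gives
$$0\ge\|\dot y\|^2+\|\dot v\|^2+\|\dot u-\dot y\|^2+2\big(\langle v^*,\dot v\rangle+\langle y^*,\dot u\rangle\big)+\tfrac2t\big(\langle\dot y,v\rangle+\langle y^*,\dot v\rangle\big).$$
By (11),
$$\langle v^*,\dot v\rangle+\langle y^*,\dot u\rangle=\sum_{i,\ell}x_{i,\ell}\big[(v^*_\ell+iy^*_\ell)-(v^*_i+iy^*_i)\big]\ge0 .$$
Also, $\|v\|,\|y^*\|\le t/8$ for small $c$. Therefore $\|\dot y\|^2+\|\dot v\|^2\le\frac14(\|\dot y\|+\|\dot v\|)$. For integer vectors of sum zero, this implies $\dot y=\dot v=0$. Hence $y=y^*$ and $z=z^*$. ∎

Since $|y^*_\ell-t|<t/2$, the vector $tz^*-y^*$ determines $y^*$ and $z^*$, and hence $\phi$ and $\psi$. By Lemma 10, one load vector can serve at most $m!$ of the continuations. Every safe set therefore has $\Omega(p^{2m-2})$ elements. ∎

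## 6 Hardness with small weights

We prove Theorem 3 by a reduction from Subset Sum, in which we are given $N$ positive integers $a_1,\dots,a_N\le T$ and ask for a subset with sum $T$. Abboud, Bringmann, Hermelin, and Shabtay [1] proved that, under SETH, for every $\varepsilon>0$ there is a $\gamma>0$ such that Subset Sum has no $O(T^{1-\varepsilon}2^{\gamma N})$ time algorithm.

### 6.1 One job from each group

Consider groups $1,\dots,G$ of $m$ jobs each, where every job has a non-negative integer *key*. Let $Q$ exceed the largest key by one. Give a job of group $i$ with key $c$ the processing time $iQ+c$ and the weight $iQ+c+1$. Call an assignment *perfect* if every machine receives one job from each group, and all machines have the same sum of keys.

**Lemma 11.** *The optimal value of this instance determines whether a perfect assignment exists.*

*Proof.* The objective is $\sum_jp_jC_j+\sum_jC_j$. For any schedule without idle time, the first sum equals half the sum of the squared machine loads, plus $\frac12\sum_jp_j^2$. It is therefore at least $P^2/(2m)+\frac12\sum_jp_j^2$, with equality exactly when all loads are equal.

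In the second sum, a job that is $\kappa$-th from the end of its machine contributes $\kappa p_j$. At most $m$ jobs share a value of $\kappa$, and the groups are strictly increasing in length. By the classical rearrangement argument [6], this sum is at least $\sum_j(G+1-i_j)p_j$, where $i_j$ is the group of $j$. Equality holds exactly when each machine processes one job from each group, in increasing order.

So the optimum equals the sum of the two lower bounds if and only if a perfect assignment exists. ∎

### 6.2 Proof of Theorem 3

Let $R=\lfloor T^{1/(m-1)}\rfloor+1$, and write $a_i=\sum_{\ell=1}^{m-1}a_{i,\ell}R^{\ell-1}$ with digits $0\le a_{i,\ell}<R$. We guess the size $\nu$ of a solution and its digit sums $b_1,\dots,b_{m-1}\in[0,NR)$, subject to $\sum_\ell b_\ell R^{\ell-1}=T$. Each $b_\ell$ is determined modulo $R$ by the earlier ones, so there are $O(N^m)$ guesses. Put $b_0=-\sum_{\ell\ge1}b_\ell$.

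Number the machines $0,\dots,m-1$, and let $\ell^-=(\ell-1)\bmod m$. Put $H=mNR$. For $1\le i\le N$, group $i$ has one job of each *colour* $\tau\in\{0,\dots,m-1\}$. Its key is
$$v_{i,\tau}+H(N+1)^\tau,\qquad\text{where }\ v_{i,\tau}=\sum_{\ell>\tau}a_{i,\ell}.$$
Let $V_\ell=b_\ell+\sum_iv_{i,\ell}$, and discard the guess unless $0\le V_\ell<H$ for all $\ell$. Define the targets
$$B_\ell=V_\ell+H\big((N-\nu)(N+1)^\ell+\nu(N+1)^{\ell^-}\big).$$
They sum to the total key of the first $N$ groups. Group $N+1$ has the keys $B-B_\ell$ for $0\le\ell<m$, where $B=\max_\ell B_\ell$. After relabelling the machines, an assignment is perfect exactly when each machine has one job per group, machine $\ell$ has the last-group key $B-B_\ell$, and its other keys sum to $B_\ell$.

Say that group $i\le N$ *stays* if colour $\ell$ goes to machine $\ell$ for all $\ell$. Say that it *shifts* if colour $\ell^-$ goes to machine $\ell$ for all $\ell$. Compared with staying, shifting adds $a_{i,\ell}$ to the sum of the $v$-values on machine $\ell\ge1$, and subtracts $\sum_\ell a_{i,\ell}$ on machine $0$.

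Suppose that a solution matches the guess. Shift the groups of its elements and let the others stay. Then the $v$-values on machine $\ell$ sum to $V_\ell$, so the guess is not discarded, and every target is met.

Conversely, consider a perfect assignment. Any $N$ of the $v$-values sum to less than $H$, and each colour occurs at most $N$ times on a machine. So the target $B_\ell$ forces machine $\ell$ to hold only the colours $\ell$ and $\ell^-$, with $v$-values summing to $V_\ell$. Within a group, a job that moves to the next machine displaces the job of the next colour. Hence every group either stays or shifts. The shifted groups have digit sums $b_1,\dots,b_{m-1}$, so they give a subset with sum $T$.

By Lemma 11, we have reduced Subset Sum to $O(N^m)$ instances with $m(N+1)$ jobs, $w_j=p_j+1$, and $p_{\max}=N^{O(m)}T^{1/(m-1)}$. We may assume $\varepsilon<1$. A $2^{o(n)}p_{\max}^{m-1-\varepsilon}$ time algorithm would then solve Subset Sum in $2^{o(N)}T^{1-\varepsilon/(m-1)}$ time, contradicting SETH by [1]. ∎

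## 7 Discussion

Theorem 1 settles the question of [9] on the size of the deviation, including the leading constant when both parameters grow. Theorem 2 shows that, for weights up to $p_{\max}^2$, no rule that ignores the remaining jobs can shrink the tables of [4] by more than a constant factor.

These results do not determine the running time of general algorithms. With a polynomial dependence on $n$, Theorem 3 puts the exponent of $\max\{p_{\max},w_{\max}\}$ at no less than $m-1$ under SETH, while [4] achieves $2m-2$. Theorem 2 does not apply to algorithms that look ahead, and we do not know whether it remains true for weights $O(p)$. The exact value of $D_m(p,w)$ when one parameter is a small constant also remains open.
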